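# A Short Analysis of Sparse Covariance Estimation with Sparse-Graph Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Pedarsani, Lee and Ramchandran showed that a message passing algorithm finds all but a fraction $\epsilon$ of the $K$ non-zero off-diagonal entries of a sparse covariance matrix from $c(\epsilon)K$ quadratic measurements. Their analysis combines a tree approximation, density evolution and martingale concentration. We replace these three steps by one elementary inequality, which bounds the probability that a prescribed set of entries is still unrecovered. The result is a short, self-contained proof for the same design and decoder, with the same threshold. In particular, $6K$ measurements suffice for $\epsilon=10^{-4}$. The proof covers $K=\Theta(n^{\theta})$ for all $0<\theta<2$, whereas the original theorem requires $\theta<1$. We also give short proofs of the companion results on exact recovery and noisy measurements.**

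## I. Introduction

A quadratic measurement of a covariance matrix $\Sigma\in\mathbb R^{n\times n}$ is a number $a^T\Sigma a$, possibly corrupted by noise. Such numbers arise when one stores only the average squared projections of a data stream. Pedarsani, Lee and Ramchandran [1] choose the vectors $a$ according to a sparse-graph code. Their decoder looks for a group of measurements that involves a single unknown entry, reads off that entry, and subtracts it from the other groups. Their main theorem states that this peeling procedure recovers a fraction $1-\epsilon$ of the $K$ non-zero entries from $c(\epsilon)K$ measurements, with an explicit constant. This paper gives a simpler proof of that theorem.

We first recall the related work. Convex recovery from quadratic measurements is studied in [2]. The only earlier proof of the peeling theorem that we know is the one in [1], which follows the method of Richardson and Urbanke [3]. It computes the limiting degree distributions, shows that neighborhoods of bounded depth are usually trees, derives a recursion for the messages on a tree, and applies martingale concentration. For the tree and concentration lemmas it refers to [4].

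The right nodes of the code are independent, as in Luby's LT codes [5]. For those codes, Darling and Norris [6], Maneva and Shokrollahi [7], and Hajek [8] avoid trees by following the decoder one step at a time in a Poisson-type model and passing to a limit. Janson and Luczak [9] give a short process analysis of the related $k$-core problem. These arguments use symmetric models: in an LT code, the probability of a given neighborhood depends only on its size. That symmetry fails here, because entries in the same row of $\Sigma$ tend to be measured together.

Our proof rests on the following observation. If a set $U$ of entries is still unrecovered, then the right nodes adjacent to $U$ have so far been useless. We can therefore run the decoder without them and reveal them afterwards. This bounds the probability that $U$ survives by a quantity exponential in $|U|$. Taking $U$ to be a small random fraction of the support gives the threshold and the error probability in one step. The argument needs no trees, degree distributions, martingales, Poissonization or process limits, and no symmetry among the entries.

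Several ingredients have precedents. Running a process with a group of individuals left out is the idea behind final-size identities for epidemics, such as Ball's [10]. For a single node it is the familiar cavity argument. When $U$ is the entire unrecovered set, our estimate reduces to the usual bound on the probability of a stopping set [11]. Deriving tail bounds from the probabilities of small subsets is the method of [12], [13]. We also use, and reprove, a special case of Harris's inequality [14].

**Notation and Paper Organization.** We write $[n]=\{1,\dots,n\}$ and $N=\binom n2$, and $\log$ is the natural logarithm. A *pair* is a two-element subset of $[n]$. For a set $F$ of pairs and $S\subseteq[n]$, let
$$F[S]=\{v\in F: v\subseteq S\}.$$
Let $\Delta(F)$ be the largest number of pairs of $F$ that contain a common index.

Sections II and III give the model and the statements. Section IV describes the noiseless scheme, and Section IV-A contains the whole proof of the main theorem. Sections IV-B and V prove the companion results. Section VI evaluates the constants, and Section VII concludes.

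## II. Problem Formulation

We use the model of [1]. The diagonal of $\Sigma$ is known. For a pair $v=\{i,j\}$ put $\sigma_v=\Sigma_{ij}$, and let
$$E=\{v:\sigma_v\neq0\},\qquad |E|=K.$$
The decoder observes $y_i=a_i^T\Sigma a_i+w_i$ for $i\in[m]$, where the vectors $a_i$ are chosen independently of $\Sigma$. It must output pairs of $E$ together with their values. Asymptotic statements refer to $K\to\infty$.

In the noiseless case $w_i=0$. As in [1], the non-zero values are then taken to be generic. Section IV explains this convention and how to dispense with it. In the noisy case the $w_i$ are independent $N(0,\sigma^2)$ variables, and the non-zero values lie in a fixed finite set $\mathcal X\subset\mathbb R\setminus\{0\}$.

## III. Main Results

*Assumption 1:* The support $E$ is uniformly distributed among the sets of $K$ pairs.

The message passing design has two parameters $\eta_1,\eta_2>0$. Define
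$$f(t)=\exp\left(-\eta_2e^{-\eta_1t}\right).$$

*Theorem 1:* Fix $0<\epsilon<1$ and parameters such that
$$f(t)<t\quad\text{for all }t\in[\epsilon,1].\tag{1}$$
Let Assumption 1 hold, with $K=\Theta(n^{1-\delta})$ for some $-1<\delta<1$. From $m=3\lfloor \eta_2K/\eta_1\rfloor$ noiseless measurements, the message passing algorithm recovers at least $(1-\epsilon)K$ non-zero entries in a bounded number of iterations, with probability $1-\mathcal O(e^{-m^{1/4}})$.

Theorem 1 of [1] is the case $0<\delta<1$. Condition (1) holds exactly when the density evolution sequence of [1], given by $p_0=1$ and $p_{l+1}=f(p_l)$, falls below $\epsilon$. Solving (1) for $\eta_2$ shows that $cK$ measurements suffice for every
$$c>c^*(\epsilon):=3\inf_{\eta>0}\ \max_{\epsilon\le t\le1}\frac{e^{\eta t}\log(1/t)}{\eta}.\tag{2}$$
Numerical values are given in Table I.

The next two statements correspond to Theorems 2 and 3 of [1]. They are not used in the proof of Theorem 1.

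*Theorem 2:* Let Assumption 1 hold, with any $K\le N$. There is a design with $m=\Theta(K)$ noiseless measurements for which the forward algorithm recovers every non-zero entry with probability $1-\mathcal O(1/m)$.

*Theorem 3:* In the noisy case, both algorithms can be run with $m=\Theta(K\log^2n)$ measurements so that, with probability $1-\mathcal O(1/n)$, they make the same decisions as in the noiseless case.

## IV. Noiseless Case

We recall the scheme of [1]. There are $M$ *right nodes*, and node $b$ is assigned a set $S_b\subseteq[n]$. Its three measurement vectors are the rows of
$$T=\begin{pmatrix}1&1&\cdots&1\\ 1/n&2/n&\cdots&1\\ 0&1/n&\cdots&(n-1)/n\end{pmatrix},$$
with the coordinates outside $S_b$ set to zero. Let $R\subseteq E$ be the set of pairs not yet recovered. After subtracting all known terms and dividing by two, node $b$ holds
$$z_b=\sum_{v\in R[S_b]}\sigma_v\tau_v,\qquad \tau_{\{i,j\}}=\Big(1,\frac{ij}{n^2},\frac{(i-1)(j-1)}{n^2}\Big).$$

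We say that $b$ *isolates $v$ in $R$* if $R[S_b]=\{v\}$. Such a node is called a singleton in [1]. The decoder reports the pair $g$ with value $x\ne0$ when $z_b=x\tau_g$.

The vector $\tau_{\{i,j\}}$ has first coordinate $1$ and determines $ij$ and $i+j$, so no two of these vectors are parallel. The test is therefore correct when $|R[S_b]|\le1$. When $|R[S_b]|\ge2$, the relation $z_b\in\mathbb R\tau_g$ is a non-trivial linear condition on the values. *Generic* means that none of these finitely many conditions holds. Thus the decoder reports exactly the isolated pairs, with their correct values.

**Remark** A footnote in [1] removes genericity with a fourth, random row. Three rows also suffice. Replace the last two rows of $T$ by $(n^2+i)_{i\in[n]}$ and $(u_i)_{i\in[n]}$, with the $u_i$ independent and uniform on $[0,1]$. The product $n^4+(i+j)n^2+ij$ determines $\{i,j\}$, so the first two measurements propose at most one pair and value. The third confirms a wrong proposal only if one of finitely many non-zero polynomials vanishes at $u$, which has probability zero.

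**Message Passing Algorithm** The sets $S_b$ are independent uniform $s$-subsets of $[n]$, where
$$s=\big\lceil n\sqrt{\eta_1/K}\,\big\rceil,\qquad M=\lfloor\eta_2K/\eta_1\rfloor.\tag{3}$$
Every iteration examines every right node. The unrecovered sets are therefore $R_0=E$ and
$$R_{l+1}=R_l\setminus\{v:\text{some right node isolates $v$ in $R_l$}\}.\tag{4}$$

**Forward Algorithm** The right nodes are divided into independent stages. Each stage in turn performs one step of (4), using only its own nodes.

### A. Analysis of the Message Passing Algorithm

In the first two lemmas $E$ is fixed, and only the sets $S_b$ are random. The first lemma is the key inequality.

*Lemma 1:* Let $S_1,\dots,S_M$ be independent copies of an arbitrary random set $S\subseteq[n]$. Suppose that $\pi>0$ and
$$\Pr(F[S]=\{v\})\ge\pi\quad\text{whenever } v\in F\subseteq E\text{ and }|F|\le r.$$
Then for every $l\ge0$ and every non-empty $U\subseteq E$,
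$$\Pr\big(|R_l|\le r,\ U\subseteq R_{l+1}\big)\le e^{-M\pi|U|}.\tag{5}$$

*Proof:* Put $k=|U|$. Call node $b$ *marked* if $U[S_b]\neq\emptyset$. The number $J$ of marked nodes is binomial with parameters $M$ and $q=\Pr(U[S]\ne\emptyset)$. Let $R'$ be the result of $l$ steps of (4) using only the unmarked nodes.

Suppose that $U\subseteq R_{l+1}$. Each of $R_0,\dots,R_l$ contains $U$. In any of these sets a marked node could isolate only an element of $U$, and that element would then be removed. So marked nodes isolate nothing in $R_0,\dots,R_l$, and hence $R'=R_l$. The event in (5) therefore implies that

(a) $U\subseteq R'$ and $|R'|\le r$, and

(b) no marked node isolates an element of $U$ in $R'$.

We may assume that (a) has positive probability. Condition on which nodes are marked and on the sets $S_b$ of the unmarked nodes. This determines $J$ and $R'$. The sets of the marked nodes remain independent, each distributed as $S$ given $U[S]\ne\emptyset$.

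Fix a value of $R'$ satisfying (a). The $k$ events $R'[S]=\{v\}$, for $v\in U$, are disjoint. Each has probability at least $\pi$ and implies $U[S]\neq\emptyset$. Hence $q\ge k\pi$, and (b) has conditional probability at most $(1-k\pi/q)^J$. Averaging over $J$ bounds the probability in (5) by
$$\mathbb E\big[(1-k\pi/q)^J\big]=\big(1-q+q(1-k\pi/q)\big)^M=(1-k\pi)^M\le e^{-M\pi k}.\qquad\blacksquare$$

To apply the lemma we need $\pi$. This is a calculation about a single right node.

*Lemma 2:* Let $K=o(n^2)$ and $\Delta(E)\le d=o(\sqrt K)$. Let $S$ be a uniform $s$-subset of $[n]$, with $s$ as in (3), and fix $t\in(0,1]$. Uniformly over such $E$ and over $v\in F\subseteq E$ with $|F|\le tK$,
$$\Pr(F[S]=\{v\})\ge\frac{\eta_1}{K}\big(e^{-\eta_1t}-o(1)\big).$$

*Proof:* Since $s\to\infty$, we have $\Pr(v\subseteq S)=\frac{s(s-1)}{n(n-1)}\sim\eta_1/K$.

Let $B$ contain $v$, and contain each other index independently with probability
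$$p=\frac{s+s^{2/3}}{n-2}\sim\sqrt{\eta_1/K}.$$
By Chebyshev's inequality, $|B|\ge s$ with probability $1-o(1)$. On that event, $v$ together with $s-2$ uniformly chosen elements of $B\setminus v$ has the law of $S$ given $v\subseteq S$. Consequently
$$\Pr(F[S]=\{v\}\mid v\subseteq S)\ge\Pr(F[B]=\{v\})-o(1).$$

For a pair $g$, conditioning on $g\subseteq B$ amounts to replacing $B$ by $B\cup g$. This cannot increase the probability that $B$ contains no pair of a given family. So that event is non-negatively correlated with $g\not\subseteq B$. Adding the pairs to the family one at a time gives
$$\Pr(F[B]=\{v\})\ge\prod_{g\in F\setminus\{v\}}\Pr(g\not\subseteq B)\ge(1-p)^{2d}(1-p^2)^{tK},$$
because at most $2d$ pairs of $F$ meet $v$. The right side tends to $e^{-\eta_1t}$, since $pd\to0$ and $p^2K\to\eta_1$. ∎

*Proof of Theorem 1:* Under Assumption 1, any $d$ given pairs all belong to $E$ with probability at most $(K/N)^d$. Thus, for every integer $d\ge1$,
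$$\Pr(\Delta(E)\ge d)\le n\binom{n-1}{d}\Big(\frac KN\Big)^d\le n\Big(\frac{6K}{nd}\Big)^d.\tag{6}$$
Take $d=\lceil K^{1/3}+12K/n\rceil$. Then $d=o(\sqrt K)$, and (6) is at most $n2^{-K^{1/3}}$. From now on fix a support with $\Delta(E)\le d$.

By (1) and continuity,
$$\gamma:=\tfrac13\min_{\epsilon\le t\le1}\big(t-f(t)\big)>0.$$
Fix $l\ge0$ and $t\in[\epsilon,1]$, and note that $t>3\gamma$. We bound the probability of slow progress, that is, of the event
$$\mathcal B_{l,t}=\big\{|R_l|\le tK,\ \ |R_{l+1}|>(t-\gamma)K\big\}.$$

Let $k=\lceil\gamma K\rceil$. Form $U$ by drawing $k$ elements of $E$ uniformly without replacement, independently of the right nodes. On $\mathcal B_{l,t}$, each draw lands in $R_{l+1}$ with conditional probability at least $t-2\gamma$, because fewer than $\gamma K$ elements were drawn before it. Applying Lemmas 1 and 2 to each value of $U$, with $r=tK$ and $M\pi=\eta_2e^{-\eta_1t}-o(1)$, we obtain
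$$\Pr(\mathcal B_{l,t})\,(t-2\gamma)^k\le\Pr\big(|R_l|\le tK,\ U\subseteq R_{l+1}\big)\le\big(f(t)+o(1)\big)^k.$$
Now $f(t)\le t-3\gamma\le(1-\gamma)(t-2\gamma)$. Since $1-\gamma<e^{-\gamma}$, for large $K$ we have
$$\Pr(\mathcal B_{l,t})\le(1-\gamma+o(1))^k\le e^{-\gamma^2K}.$$

Let $L=\lceil(1-\epsilon)/\gamma\rceil$, and use this bound with $t=1-l\gamma$ for $0\le l<L$. If none of these $L$ events occurs, then induction gives $|R_l|\le(1-l\gamma)K$ for all $l\le L$. In particular $|R_L|\le\epsilon K$. The total failure probability is at most
$$n2^{-K^{1/3}}+Le^{-\gamma^2K}=\mathcal O(e^{-m^{1/4}}),$$
because $n=K^{\mathcal O(1)}$ and $m=\Theta(K)$. ∎

**Remark** Assumption 1 was used only in (6). For any deterministic support with $K=o(n^2)$ and $\Delta(E)=o(\sqrt K)$, the proof gives failure probability $\mathcal O(e^{-\gamma^2K})$.

### B. Analysis of the Forward Algorithm

As in [1], we use $\Theta(\log\log K)$ stages of geometrically decreasing size, followed by one clean-up stage. We choose different constants and track $\Delta$ along with the number of unrecovered pairs, so that the argument covers all $K\le N$.

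*Proof of Theorem 2:* For real $d\ge1$, call a set $R$ of pairs *$d$-light* if $|R|\le d^2$ and $\Delta(R)\le d$. A *$(d,\lambda)$-stage* consists of $\lceil150\lambda d^2\rceil$ independent uniform subsets of $[n]$ of size $2+\lfloor(n-2)/(4d)\rfloor$.

Suppose that such a stage starts from a $d$-light set $R$. Let $S$ be one of its subsets, and let $v\in F\subseteq R$. For $n\ge4$ we have $\Pr(v\subseteq S)\ge((|S|-1)/n)^2\ge1/(64d^2)$. Given $v\subseteq S$, some other pair of $F$ lies in $S$ with probability at most
$$\frac{2d}{4d}+\frac{d^2}{(4d)^2}=\frac9{16}.$$
So Lemma 1 applies to the support $R$, with $l=0$, $r=d^2$ and $\pi=1/(150d^2)$. A given $U\subseteq R$ survives the stage with probability at most $e^{-\lambda|U|}$.

Take $\lambda=6$, so that $e^{-\lambda}<2^{-8}$. A subset of $R$ of size at most $x$ then keeps more than $x/4$ elements with probability at most $2^x2^{-2x}=2^{-x}$. Apply this to $R$ with $x=d^2$. Apply it also, with $x=d$, to the pairs of $R$ containing a given index; at most $2K$ indices occur. The set left by the stage is thus $(d/2)$-light, except with probability $(2K+1)2^{-d}$.

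Let $d_0=\lceil12\sqrt K\rceil$. By (6), $E$ is $d_0$-light except with probability $n(\sqrt K/(2n))^{d_0}\le\sqrt K\,2^{-d_0}$. Put $d_l=2^{-l}d_0$ and $L=\lceil\log_4\log K\rceil$, so that $d_L^2=\Theta(K/\log K)$. Run a $(d_l,6)$-stage for each $l=0,\dots,L-1$. Except with probability $e^{-\Omega(\sqrt{K/\log K})}$, the remaining set is $d_L$-light.

A final $(d_L,2\log K)$-stage misses each remaining pair with probability at most $K^{-2}$, so it fails with probability at most $1/K$. The number of measurements is
$$\Theta\Big(\sum_{l<L}d_l^2+d_L^2\log K\Big)=\Theta(K).\qquad\blacksquare$$

## V. Noisy Case

Following [1], we keep the sets $S_b$ and change only $T$. Let $Q=\lceil C\log n\rceil$ for a large constant $C$. The rows of $T$ are the all-ones vector and $Q$ independent uniform vectors in $\{-1,1\}^n$, each repeated $Q$ times. Hence $m=\Theta(K\log^2n)$.

Write $u_{\{i,j\}}=u_iu_j$. After averaging the repetitions and removing the known terms, node $b$ holds
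$$z_b(u)=\sum_{v\in R[S_b]}\sigma_vu_v+\bar w_b(u)$$
for each of the $Q+1$ rows $u$. Here $\bar w_b(u)$ is a centered Gaussian variable of variance at most $\sigma^2/Q$.

Let $2\rho$ be the least distance between distinct points of $\mathcal X\cup\{0\}$. The decoder accepts a pair $g$ with value $x\in\mathcal X$ if $|z_b(u)-xu_g|<\rho$ for every row. As in [1], the all-ones row determines $x$. The other rows then determine the signs $u_g$, from which $g$ is found by table look-up.

*Proof of Theorem 3:* There are $\mathcal O(n^3)$ averaged noise terms. Each has modulus at least $\rho$ with probability at most $2e^{-\rho^2Q/(2\sigma^2)}$. If $C\ge8\sigma^2/\rho^2$, they all have modulus below $\rho$ with probability $1-\mathcal O(1/n)$. On this event every true singleton is accepted.

The noiseless run is determined by $E$ and the sets $S_b$, so it is independent of the signs. Condition on $\Sigma$ and the $S_b$, and consider a test made in that run. Let $(g,x)$ be a wrong candidate, meaning that $R[S_b]\neq\{g\}$ or $x\ne\sigma_g$. Then
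$$\phi(u)=\sum_{v\in R[S_b]}\sigma_vu_v-xu_g$$
has a coefficient of modulus at least $2\rho$, say that of $u_iu_j$. With all other signs fixed, this coefficient is the average of $\phi(u)u_iu_j$ over the four values of $(u_i,u_j)$. So a random row satisfies $|\phi(u)|\ge2\rho$ with probability at least $1/4$. When the noise is below $\rho$, such a row rejects the candidate.

If $C\ge25$, the probability that there is no such row is at most $(3/4)^Q\le n^{-7}$. There are $\mathcal O(K)$ nodes, at most $K+1$ tests per node, and $\mathcal O(n^2)$ candidates, giving $\mathcal O(n^6)$ cases. Thus, with probability $1-\mathcal O(1/n)$, every test along the noiseless run is answered correctly. By induction on the iterations or stages, the two runs then coincide. ∎

**Remark** If $K=n^{\Theta(1)}$, the overall failure probability is also $\mathcal O(1/n)$. For the forward algorithm, use $\lambda=3\log n$ in the final stage.

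## VI. Numerical Results

Condition (1) says that $\eta_2$ exceeds the maximum of $h(t)=e^{\eta_1t}\log(1/t)$ on $[\epsilon,1]$. The derivative of $h$ has the sign of the concave function $\eta_1t\log(1/t)-1$. So the maximum is attained at $\epsilon$ or at the larger zero of that function, and each column of Table I can be checked with two evaluations of $h$.

| $\epsilon$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ | $10^{-6}$ | $10^{-7}$ | $10^{-8}$ |
|---|---|---|---|---|---|---|---|
| $c$ | 3.88 | 4.95 | **6** | 7.05 | 8.1 | 9.06 | 10.08 |
| $\eta_1$ | 3.70 | 4.22 | 4.61 | 4.90 | 5.12 | 5.34 | 5.49 |
| $\eta_2=c\eta_1/3$, rounded down | 4.785 | 6.963 | 9.220 | 11.515 | 13.824 | 16.126 | 18.446 |
| $\max h$, rounded up | 4.779 | 6.937 | 9.215 | 11.514 | 13.816 | 16.119 | 18.421 |

TABLE I: Parameters for which Theorem 1 applies with $m\le cK$.

The last six values of $c$ are those listed in [1]. For $\epsilon=10^{-2}$, that paper lists $3.81$, which comes from approximating the small fixed point of $f$ by $e^{-\eta_2}$. Its parameters $(\eta_1,\eta_2)=(3.62,4.61)$ give $f(0.01)\approx0.0117$, so its own recursion stays above $0.01$. Without the approximation, both analyses give $c^*(10^{-2})\approx3.87$. The choice $c=3.81$, $\eta_1=3.62$ satisfies (1) for $\epsilon=0.013$.

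## VII. Conclusion

The main theorem of [1] follows from a survival bound for a fixed set of entries and an estimate for one right node. The survival bound uses only that the right nodes are independent and identically distributed, so correlations between entries in a common row need no separate treatment in the decoding process. The same bound gives exact recovery by the forward algorithm, and it applies to any peeling decoder with such right nodes.

## References

[1] R. Pedarsani, K. Lee, and K. Ramchandran, "Sparse covariance estimation based on sparse-graph codes," in *53rd Annual Allerton Conference on Communication, Control, and Computing*, 2015.

[2] Y. Chen, Y. Chi, and A. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Transactions on Information Theory*, vol. 61, no. 7, pp. 4034–4059, 2015.

[3] T. J. Richardson and R. L. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Transactions on Information Theory*, vol. 47, no. 2, pp. 599–618, 2001.

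[4] R. Pedarsani, K. Lee, and K. Ramchandran, "PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes," arXiv:1408.0034, 2014.

[5] M. Luby, "LT codes," in *43rd IEEE Symposium on Foundations of Computer Science*, 2002, pp. 271–280.

[6] R. W. R. Darling and J. R. Norris, "Structure of large random hypergraphs," *Annals of Applied Probability*, vol. 15, no. 1A, pp. 125–152, 2005.

[7] E. N. Maneva and A. Shokrollahi, "New model for rigorous analysis of LT-codes," arXiv:cs/0512029, 2005.

[8] B. Hajek, "Connections between network coding and stochastic network theory," talk at the Stochastic Networks Conference, 2006.

[9] S. Janson and M. J. Luczak, "A simple solution to the $k$-core problem," arXiv:math/0508453, 2005.

[10] F. Ball, "A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models," *Advances in Applied Probability*, vol. 18, pp. 289–310, 1986.

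[11] C. Di, D. Proietti, E. Telatar, T. Richardson, and R. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Transactions on Information Theory*, vol. 48, pp. 1570–1579, 2002.

[12] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM Journal on Discrete Mathematics*, vol. 8, no. 2, pp. 223–250, 1995.

[13] R. Impagliazzo and V. Kabanets, "Constructive proofs of concentration bounds," in *APPROX/RANDOM*, 2010, pp. 617–631.

[14] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, pp. 13–20, 1960.
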